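\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hd}{\mathsf h}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\title{\bfseries Dispersion and Third-Order Bounds for\\Lossy Compression of Symmetric Binary Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider coding $n$ symbols of a symmetric binary Markov source, with flip probability $0<p<1/2$, to Hamming distortion $0<D<1/2$ at a fixed excess-distortion probability. We prove that the normalized variance of the block tilted information converges at a polynomial rate for every such $D$. Its limit is the operational dispersion, as Krishnamachari conjectured. We then bound the remainder that the normal approximation leaves in the logarithm of the optimal code size. At every $D$ this remainder is at least $(\frac12-o(1))\ln n$ and at most $n^{3/7+o(1)}$. Its average over any compact interval of interior distortions has exact order $\ln n$. Below Gray's critical distortion it equals $(\frac12+o(1))\ln n$. Whether the coefficient $\frac12$ is attained at the remaining distortions is left open.
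\end{abstract}

\section{Introduction}
Two paths of a persistent binary Markov chain can contain quite different numbers of flips, and so need descriptions of different lengths. A fixed-length code must provide for most of these paths. It also pays for covering them with Hamming balls of one prescribed radius. For a memoryless source with positive dispersion, the first effect costs order $\sqrt n$ nats and the second costs $\frac12\ln n$. What are the two costs when the source has memory?

Let $M^*(n,D,\epsilon)$ be the least number of reproduction words for which the nearest word is farther than $nD$ from the source path with probability at most $\epsilon\in(0,1)$. For a discrete memoryless source at an interior distortion,
\begin{equation}
 \ln M^*(n,D,\epsilon)=nR(D)+\sqrt{nV(D)}\,Q^{-1}(\epsilon)+\tfrac12\ln n+O(1).
 \label{eq:iid}
\end{equation}
Here $R$ is the rate--distortion function, $V$ is the variance of the tilted information, and $Q$ is the standard normal tail. The second term is due to Ingber and Kochman \cite{ik} and Kostina and Verd\'u \cite{kv}. The third was established by Tan \cite{tan}. All information is measured in nats.

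\paragraph{The block hierarchy.}
Krishnamachari \cite{k} studied the stationary symmetric chain with flip probability $0<p<1/2$ through its $K$-symbol marginals. Let $v_K(D)$ be the variance of their tilted information, divided by $K$. Theorem~8 of \cite{k} shows that $v_K(D)$ has a positive limit $V(D)$ at each interior distortion where $R$ is differentiable. It gives no rate of convergence at fixed distortion. Conjecture~1 of \cite{k} asserts that, at the same distortions,
\begin{equation}
 \Gamma_n(D)=\ln M^*(n,D,\epsilon)-nR(D)-\sqrt{nV(D)}\,Q^{-1}(\epsilon)
 \label{eq:Gamma}
\end{equation}
is $o(\sqrt n)$. The part proved there is $\Gamma_n(D)\ge-o(\sqrt n)$ for $0<D\le D_c$, where
\[
 D_c=\tfrac12\Bigl(1-\sqrt{1-p^2/(1-p)^2}\Bigr)
\]
is Gray's critical distortion \cite{gray}.

\paragraph{Results.}
We work with the same source. Theorem~\ref{thm:variance} removes the differentiability hypothesis and supplies rates of convergence for $v_K$. Theorem~\ref{thm:main}, the main result, proves the conjecture and gives the bounds on $\Gamma_n$ in Table~\ref{tab:results}. The converse has the memoryless coefficient $\frac12$ at every interior distortion, including the range above $D_c$ where no formula for $R$ is available.

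\begin{table}[htbp]\centering\small
\caption{The remainder \eqref{eq:Gamma} for fixed $0<p<1/2$ and $0<\epsilon<1$.}\label{tab:results}
\begin{tabular}{@{}lll@{}}\toprule
Distortions in $(0,1/2)$ & Lower bound & Upper bound\\\midrule
Every $D$ & $(\frac12-o(1))\ln n$ & $n^{3/7+o(1)}$\\[2pt]
Almost every $D$ & $(\frac12-o(1))\ln n$ & $(\ln n)^{2+o(1)}$\\[2pt]
Average over a compact interval & $(\frac12-o(1))\ln n$ & $O(\ln n)$\\[2pt]
Every $D<D_c$ & $(\frac12-o(1))\ln n$ & $\frac12\ln n+O(1)$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Relation to prior work.}
From \cite{k} we take the comparison of scores across a cut and the positivity of the limiting variance. That paper also proposes approximating the path tilted information by an additive functional, in the tradition of Gordin \cite{gordin}, with error $o_{\Prb}(\sqrt n)$. Lemma~\ref{lem:mart} does this with an error of order one. Dispersion results for Gaussian sources with memory appear in \cite{tian,tasci}.

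Our converse follows the idea in \cite{tan} that distortion and tilted information must be controlled jointly, given the reproduction. For a memoryless source this pair is a sum of independent vectors under the backward channel. Above $D_c$ no such representation is available, and we instead bound the entropy of the pair one length scale at a time. The induction uses an entropy power inequality for dependent vectors, of the kind studied in \cite{ajn,ac}. Following entropy through successive scales is in the spirit of Hochman \cite{hochman}.

Logarithmic redundancy under mean criteria was established for memoryless sources by Zhang, Yang, and Wei \cite{zyw}. Kontoyiannis and Zhang \cite{kz} relate coding of general sources to the mass of a distortion ball. Our general achievability bound first controls the mean logarithm of this mass and then converts the mean into a quantile.

\section{Block scores and their fluctuations}\label{sec:setup}
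Let $(X_i)_{i\in\mathbb Z}$ be the stationary symmetric chain with $0<p<1/2$, and let $P_n$ be the law of $n$ consecutive symbols. The flips $B_i=X_i\oplus X_{i+1}$ are independent Bernoulli$(p)$ variables. Write $d$ for Hamming distance, $\KL$ for relative entropy, and $\|\cdot\|$ for the $L^2$ norm. Throughout, $\cD\subset(0,1/2)$ and $\cT\subset(0,\infty)$ are compact intervals of positive length. Positive constants $c,C$ may depend on $p,\epsilon,\cD,\cT$, and on a small parameter $\eta$ when one is present.

\subsection{Scores and column conditions}
For a multiplier $\tau$ and a prior $q$ on $\{0,1\}^n$, put $Z_{q,\tau}(x)=\sum_yq(y)e^{-\tau d(x,y)}$. Let $q_\tau$ minimize $\E[-\ln Z_{q,\tau}(X^n)]$, and let $F_n(\tau)$ be the minimum. The minimizer is unique for $\tau\ne0$. We take $q_0$ uniform. The \emph{score}, the forward channel, and the backward kernel are
\begin{gather*}
 \ell_{n,\tau}(x)=-\ln Z_{q_\tau,\tau}(x),\qquad
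 W_\tau(y\mid x)=q_\tau(y)e^{\ell_{n,\tau}(x)-\tau d(x,y)},\\
 \Psi_y(x)=P_n(x)e^{\ell_{n,\tau}(x)-\tau d(x,y)} .
\end{gather*}
We drop subscripts that are clear from context, and write $\ell_I$ for the score of the word $X_I$ on an interval $I$.

We use the following facts from \cite[Section~2.3, Theorem~8, Appendix~B]{k}. The \emph{column conditions} state that
\begin{equation}
 \sum_x\Psi_y(x)\le1\ \text{ for every }y,\qquad\text{with equality if }q_\tau(y)>0. \label{eq:kkt}
\end{equation}
In particular, relative entropy with respect to $\Psi_y$ is nonnegative. The functions $f_n=F_n/n$ and their limit $f$ are concave with slopes in $[0,1]$, and
\begin{equation}
 0\le F_n(\tau)-nf(\tau)\le\ln2,\qquad R(D)=\max_{\tau\ge0}\,[f(\tau)-\tau D]. \label{eq:dual}
\end{equation}
All maximizers of $f(\tau)-\tau D$ and of $f_n(\tau)-\tau D$ lie in $[8p^2(\frac12-D),(\ln2)/D]$. Given $\cD$, we choose $\cT$ to contain these intervals in its interior. There is a continuous function $\omega$, positive on $(0,\infty)$, such that
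\begin{equation}
 |\sd(\ell_{n,\tau})-\sqrt n\,\omega(\tau)|\le1+\sqrt2 . \label{eq:omega}
\end{equation}
Finally, $v_K(D)=\Var(\ell_{K,\tau_K})/K$, where $\tau_K=\tau_K(D)$ maximizes $f_K(\tau)-\tau D$.

Complementing the reproduction gives $\ell_{n,-\tau}=\ell_{n,\tau}-n\tau$, so \eqref{eq:kkt} and the first part of \eqref{eq:dual} extend to negative multipliers. Changing one source bit changes a score by at most $|\tau|$. Uniqueness of $q_\tau$ makes $\ell_I$ invariant under complementation, hence a function of the flips inside $I$. Scores of disjoint intervals are therefore independent.

For a partition of $I$ into intervals $I_1,\dots,I_k$, call $\Delta=\ell_I-\sum_j\ell_{I_j}$ the \emph{defect}. The first two bounds below come from the argument of \cite[Appendix~B.1]{k}.

\begin{lemma}[Cuts and changes of multiplier]\label{lem:cut}
The defect satisfies $\E e^\Delta\le1$, $\E e^{-\Delta}\le2^{k-1}$, and $\Var\Delta\le Ck$. At length $n$ and for all real $\sigma,\sigma'$,
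\begin{equation}
 \E\exp\Bigl(\frac{\ell_\sigma+\ell_{\sigma'}}2-\ell_{(\sigma+\sigma')/2}\Bigr)\le1,\qquad
 \E e^{|\ell_\sigma-\ell_{\sigma'}|}\le2e^{n|\sigma-\sigma'|}. \label{eq:mult}
\end{equation}
\end{lemma}
\begin{proof}
Averaging \eqref{eq:kkt} against the product of the short priors gives the first bound. Averaging the product of the short column conditions against the long prior gives $\E e^{-\Delta}\le1$ when the pieces are independent. The true law has density at most $2^{k-1}$ with respect to that product law, which gives the second bound.

For the variance, bisect the list of pieces recursively. The two-piece defects at depth $i$ are independent and have bounded variances, and there are at most $2^i$ of them. Summing standard deviations over the depths gives $C\sqrt k$.

For \eqref{eq:mult}, apply Cauchy--Schwarz to the column conditions at $\sigma$ and $\sigma'$, and average against $q_{(\sigma+\sigma')/2}$. The last bound follows from $Z_{q,\sigma'}\le e^{n|\sigma-\sigma'|}Z_{q,\sigma}$ and \eqref{eq:kkt}, used in both directions.
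\end{proof}

\subsection{A martingale close to the score}
The size of a defect does not depend on the lengths of the pieces. This allows us to pass to an infinite block without accumulating errors. Put $\cF_i=\sigma(B_j:j<i)$.

\begin{lemma}[Martingale approximation]\label{lem:mart}
For each real $\tau$ there is a stationary sequence $\beta_i=\beta_\tau(B_{i-1},B_{i-2},\dots)$ with $|\beta_i|\le|\tau|/(2p)$ such that the variables
\[
 \xi_i(\tau)=(B_i-p)\beta_i,\qquad \cM_n(\tau)=\sum_{i=1}^{n-1}\xi_i(\tau)
\]
satisfy
\begin{equation}
 \E\exp\bigl(\tfrac12|\ell_{n,\tau}(X^n)-nf(\tau)-\cM_n(\tau)|\bigr)\le8\qquad(n\ge1). \label{eq:mart}
\end{equation}
In particular $\|\xi_0(\tau)\|=\omega(\tau)$ for $\tau\ge0$. Put $\beta_i^{(s)}=\E[\beta_i\mid B_{i-s},\dots,B_{i-1}]$ and $\alpha_s=\|\beta_0-\beta_0^{(s)}\|$. Then $\alpha_s$ is nonincreasing and $\sum_{s\ge0}\alpha_s^2\le C$.
\end{lemma}
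\begin{proof}
For positive integers $r,s$,
\[
 \E[\ell_{[-r,s]}\mid\cF_1]-\E[\ell_{[-r,s]}\mid\cF_0]=(B_0-p)\beta^{r,s},
\]
where $\beta^{r,s}$ is the difference between the conditional means given the two values of $B_0$. Two chains started from opposite states can be coupled to disagree at $1/(2p)$ sites on average. Hence $|\beta^{r,s}|\le|\tau|/(2p)$.

Average $\beta^{r,s}$ over $N<r,s\le2N$, and let $\beta_0$ be a weak $L^2$ limit along a subsequence $N\to\infty$. A fixed shift of the interval changes a vanishing fraction of the terms in this average. Thus $\cM_n$ is the weak limit of the averages of $\E[\ell_{[-r,s]}\mid\cF_n]-\E[\ell_{[-r,s]}\mid\cF_1]$. Cutting $[-r,s]$ on both sides of $[1,n]$ turns this difference into
\[
 \ell_{[1,n]}-F_n+\E[\Delta\mid\cF_n]-\E[\Delta\mid\cF_1],\qquad \E e^{|\Delta|}\le5.
\]
By convexity, the difference of the last two conditional means belongs to $\{A:\E e^{|A|/2}\le5\}$. This set is convex and closed in $L^2$, hence weakly closed. Together with \eqref{eq:dual} this gives \eqref{eq:mart}. Comparison with \eqref{eq:omega} identifies $\|\xi_0\|$.

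Since $\ell_{[1,n]}$ is a function of $B_1,\dots,B_{n-1}$, orthogonality and \eqref{eq:mart} give
\[
 p(1-p)\sum_{s=0}^{n-2}\alpha_s^2=\bigl\|\cM_n-\E[\cM_n\mid B_1,\dots,B_{n-1}]\bigr\|^2\le C.\qedhere
\]
\end{proof}

To identify a coefficient of $\ln n$, we need a normal approximation with error $o(\ln n/\sqrt n)$. We obtain it for the sum of the scores of a slowly growing number of pieces.

\begin{lemma}[Normal approximation]\label{lem:normal}
Split $[1,n]$ into $k=\lceil\ln n/\sqrt{\ln\ln n}\,\rceil$ intervals whose lengths differ by at most one. Let $T_n$ be the sum of their scores. For large $n$ and all $\tau\in\cT$,
\[
 \sup_a\Bigl|\Prb(T_n>a)-Q\Bigl(\frac{a-nf(\tau)}{\sqrt n\,\omega(\tau)}\Bigr)\Bigr|\le\frac{Ck}{\sqrt n}.
\]
The same estimate holds for $\ell_{n,\tau}$, with error $C\ln n/\sqrt n$.
\end{lemma}
The proof is in Appendix~\ref{app:normal}.

\subsection{Distortion and score given the reproduction}
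Given a reproduction of length $m$, one expects distortion and score each to spread over about $\sqrt m$ values. The next lemma gives the corresponding lower bound on their joint entropy. It applies to every joint law that is close to optimal in relative entropy.

\begin{lemma}[Joint entropy bound]\label{lem:entropy}
Let $\eta>0$ and $\tau\in\cT$. Let $(X,U)$ be a pair of finite random variables, where $X\in\{0,1\}^m$ has law $\mu\le m^6P_m$. Let $Y\in\{0,1\}^m$ be a function of $U$, and put
\[
 \cE=\KL(\mu\,\|\,P_m)+\E\,\KL(\mu_{X\mid U}\,\|\,\Psi_Y).
\]
Then
\[
 H\bigl(d(X,Y),\fl{\ell_{m,\tau}(X)}\mid U\bigr)\ge(1-\eta)\ln m-C(1+\cE),
\]
where $C$ depends only on $p,\cT,\eta$.
\end{lemma}
Appendix~\ref{app:entropy} proves this lemma. It is used both for the curvature of $f$ and for the converse.

\section{Variance convergence at every distortion}\label{sec:variance}
\begin{theorem}[Quantitative variance limit]\label{thm:variance}
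For $0<p<1/2$, the function $R$ is differentiable on $(0,1/2)$, and $\tau(D)=-R'(D)$ is locally H\"older continuous with every exponent below $1/3$. The function $V(D)=\omega(\tau(D))^2$ is positive, and as $K\to\infty$,
\[
 \sup_{D\in\cD}|v_K(D)-V(D)|\le K^{-1/8+o(1)},\qquad
 \int_{\cD}|v_K(D)-V(D)|\,dD\le C\sqrt{\frac{\ln K}K}.
\]
\end{theorem}
The proof needs a lower bound on the curvature of $f$ and an upper bound on the variation of the martingale with the multiplier.

\subsection{Curvature of the limiting objective}
\begin{lemma}[Strict concavity]\label{lem:curv}
For $\eta>0$ and $[\tau-h,\tau+h]\subset\cT$,
\[
 2f(\tau)-f(\tau-h)-f(\tau+h)\ge c\,h^{4+\eta}.
\]
\end{lemma}
\begin{proof}
Take $\eta$ small and $N$ large. Let $(X,Y)$ have law $P_NW_\sigma$ with $\sigma\in\cT$. Lemma~\ref{lem:entropy} applies with $U=Y$ and $\cE=0$. The variable
\[
 A=-\ln W_\sigma(Y\mid X)=-\ln q_\sigma(Y)+\sigma d(X,Y)-\ell(X)
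\]
is nonnegative with mean $H(Y\mid X)$, so $H(\fl A)\le1+\ln(1+H(Y\mid X))$. By \eqref{eq:omega}, $H(\fl\ell)\le\frac12\ln N+C$. Given $Y,\fl A,\fl\ell$, the distortion has a bounded number of possible values. Hence $1+H(Y\mid X)\ge cN^{1/2-\eta}$.

Put $\pi_i=\Prb(Y_i=1\mid X,Y_{<i})$. The binary entropy of $\pi$ is at most $C(\pi(1-\pi)+1/N)\ln N$. The chain rule therefore gives $\sum_i\E\pi_i(1-\pi_i)\ge N^{1/2-2\eta}$.

Reveal $Y$ one bit at a time, keeping $X$ fixed. Orthogonality of martingale increments gives
\[
 \E\Var(d(X,Y)\mid X)=\sum_i\E\bigl[\pi_i(1-\pi_i)(1-2X_i+g_i)^2\bigr].
\]
Here $g_i$ is the conditional mean of $d(X_{>i},Y_{>i})$ given $X,Y_{<i}$ and $Y_i=1$, minus the corresponding mean for $Y_i=0$. Set $g_i=0$ if either prefix has prior mass zero. Once $Y_{\le i}$ is fixed, the factor containing $X_i$ cancels from the conditional law of $Y_{>i}$. Thus $g_i$ does not depend on $X_i$. Changing $x_i$ multiplies the weight $P_N(x)W_\sigma(y_{<i}\mid x)\pi_i(1-\pi_i)$ by a factor in $[c,C]$. Pairing the two values of $x_i$ and using $(g+1)^2+(g-1)^2\ge2$ gives
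\[
 \E\Var(d(X,Y)\mid X)>a_N:=N^{1/2-3\eta}.
\]

The smooth function $s\mapsto\E[-\ln Z_{q_\sigma,s}]$ lies above $F_N$ and touches it at $\sigma$. Its second derivative there is below $-a_N$. Consequently, $F_N(s)+a_Ns^2/2$ minus any affine function has no local minimum in the interior of $\cT$. So $F_N(s)+a_Ns^2/2$ is concave on $\cT$. By \eqref{eq:dual},
\[
 2f(\tau)-f(\tau-h)-f(\tau+h)\ge(a_Nh^2-2\ln2)/N.
\]
Choose the least sufficiently large $N$ with $a_Nh^2\ge3$, and rename $\eta$.
\end{proof}

Fix an integer $b$ with $\cT\subset[0,b]$ and $bD\ge2$ on $\cD$. Suppose $\tau$ maximizes $f(\tau)-\tau D$ for some $D\in\cD$. Applying Lemma~\ref{lem:curv} at the midpoint of $\sigma$ and $\tau$ gives
\begin{equation}
 f(\sigma)-\sigma D\le R(D)-c|\sigma-\tau|^{4+\eta},\qquad 0\le\sigma\le b. \label{eq:growth}
\end{equation}
This holds first for $\sigma\in\cT$. Concavity extends it to $[0,b]$ with a smaller $c$.

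\subsection{Dependence of the martingale on the multiplier}
Abbreviate $\xi_0(\sigma)$ to $\xi(\sigma)$. For $0<|\sigma-\sigma'|\le1$, apply \eqref{eq:mult} and \eqref{eq:mart} at length $1+\lceil|\sigma-\sigma'|^{-1}\rceil$. This gives
\begin{equation}
 \|\xi(\sigma)-\xi(\sigma')\|\le C|\sigma-\sigma'|^{1/2}. \label{eq:holder}
\end{equation}
In the mean square over multipliers, the curve is Lipschitz up to a logarithm.

\begin{lemma}[Variation along a grid]\label{lem:grid}
Let $\xi^{[j]}$ interpolate $\xi$ linearly between the points of $\Sigma_j=16^{-j}\mathbb Z\cap[0,b]$. Then
\[
 \int_0^b\|\partial_\sigma\xi^{[j]}\|^2\,d\sigma\le C(j+1).
\]
\end{lemma}
\begin{proof}
At length $N\ge2$, put $\Lambda_h(\sigma)=2\ell_\sigma-\ell_{\sigma-h}-\ell_{\sigma+h}$. Let $g_h(\sigma)\ge0$ be the same second difference of $f$, and let $s_h(\sigma)$ be the norm of the same second difference of $\xi$. By \eqref{eq:mart},
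\begin{equation}
 \sqrt{N-1}\,s_h-C\le\|\Lambda_h\|\le Ng_h+\sqrt{N-1}\,s_h+C. \label{eq:second}
\end{equation}
By \eqref{eq:mult}, the negative part of $\Lambda_h$ has bounded norm. The identity
\[
 \Lambda_{16h}(\sigma)=\sum_{|i|<16}(16-|i|)\Lambda_h(\sigma+ih)
\]
therefore gives
\[
 \Bigl(\sum_{|i|\le8}\|\Lambda_h(\sigma+ih)\|^2\Bigr)^{1/2}
 \le\Bigl\|\sum_{|i|\le8}|\Lambda_h(\sigma+ih)|\Bigr\|\le\tfrac18\|\Lambda_{16h}(\sigma)\|+C.
\]
Suppose $16h\le1$, so that $g_{16h}(\sigma)\le1$. Insert \eqref{eq:second} with $N=1+\lceil1/g_{16h}(\sigma)\rceil$, or let $N\to\infty$ if $g_{16h}(\sigma)=0$. After squaring,
\[
 \sum_{|i|\le8}s_h(\sigma+ih)^2\le\tfrac1{32}s_{16h}(\sigma)^2+Cg_{16h}(\sigma).
\]
Take $16h=16^{-j}$ and sum over $\sigma\in\Sigma_j$. The second differences of $f$ telescope to at most $16h$. Hence $x_j=16^j\sum_{\sigma\in\Sigma_j}s_{16^{-j}}(\sigma)^2$ satisfies $x_{j+1}\le x_j/2+C$, and is bounded.

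On each cell of $\Sigma_j$, the derivative $\partial_\sigma\xi^{[j]}$ is the average of $\partial_\sigma\xi^{[j+1]}$. The successive differences of these derivatives are thus orthogonal in $L^2(d\sigma\times\Prb)$. The squared norm of the $j$th difference is at most $Cx_{j+1}$. Summing proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
By \eqref{eq:growth}, the maximizer in \eqref{eq:dual} is unique, so $R$ is differentiable. Adding \eqref{eq:growth} at two distortions gives $|\tau(D)-\tau(D')|^{3+\eta}\le C|D-D'|$.

By \eqref{eq:dual}, $f(\tau_K)-\tau_KD\ge R(D)-(\ln2)/K$. Hence $|\tau_K-\tau(D)|\le CK^{-1/(4+\eta)}$. Equation~\eqref{eq:omega} gives
\[
 |v_K(D)-V(D)|\le CK^{-1/2}+C\|\xi(\tau_K)-\xi(\tau(D))\|,
\]
and \eqref{eq:holder} proves the uniform estimate.

For the integral, take the least $j$ with $16^{-j}\le1/K$. By \eqref{eq:holder}, replacing $\xi$ with $\xi^{[j]}$ costs $CK^{-1/2}$. For almost every $\sigma$, if $\sigma$ lies between $\tau_K(D)$ and $\tau(D)$, then $D$ lies between $f_K'(\sigma)$ and $f'(\sigma)$. Therefore
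\[
 \int_\cD\|\xi^{[j]}(\tau_K(D))-\xi^{[j]}(\tau(D))\|\,dD\le\int_0^b\|\partial_\sigma\xi^{[j]}\|\,|f_K'-f'|\,d\sigma.
\]
The function $f_K'-f'$ is bounded by one and has total variation at most two. Integration by parts and \eqref{eq:dual} give $\int_0^b(f_K'-f')^2\le C/K$. Cauchy--Schwarz and Lemma~\ref{lem:grid} finish the proof.
\end{proof}

\section{Third-order bounds for a single path}\label{sec:coding}
\begin{theorem}[Dispersion and the next term]\label{thm:main}
Fix $0<p<1/2$, $0<\epsilon<1$, and a compact interval $\cD\subset(0,1/2)$ of positive length. As $n\to\infty$, the remainder \eqref{eq:Gamma} has the following properties.
\begin{enumerate}
\item[(a)] Uniformly for $D\in\cD$,
\[
 (\tfrac12-o(1))\ln n\le\Gamma_n(D)\le n^{3/7+o(1)}.
\]
\item[(b)] $\int_\cD\Gamma_n(D)\,dD=\Theta(\ln n)$, and $\Gamma_n(D)\le(\ln n)^{2+o(1)}$ for almost every $D$.
\item[(c)] If $0<D<D_c$, then $\Gamma_n(D)\le\frac12\ln n+O(1)$. Hence $\Gamma_n(D)/\ln n\to\frac12$.
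\end{enumerate}
\end{theorem}
Part (a) contains Conjecture~1 of \cite{k}. The alternating mask used in \cite{k} carries Theorems~\ref{thm:variance} and~\ref{thm:main} over to $1/2<p<1$, with $D_c$ evaluated at $1-p$. In this section $\tau=\tau(D)$, and $\mathcal B(x)=\{y:d(x,y)\le nD\}$ for a word $x$ of length $n$.

\subsection{The converse}
We restrict a code to an event on which the distortion is fixed and the score is known to within one unit. The restriction costs $\frac12\ln n$. Lemma~\ref{lem:entropy} then recovers $(1-o(1))\ln n$.

\begin{proof}[Proof of the lower bound in (a)]
Use the intervals $I_1,\dots,I_k$ of Lemma~\ref{lem:normal}, and put $T=T_n-\tau nD$. For a sufficiently large constant $C_1$, the threshold
\[
 a=nR(D)+\sqrt{nV(D)}\,Q^{-1}(\epsilon)-C_1k
\]
satisfies $\Prb(T>a)\ge\epsilon+n^{-1/2}$. Consider a code of size $M$ with excess-distortion probability at most $\epsilon$. Let $Y$ be a nearest codeword to $X=X^n$, chosen deterministically. The event $\{d(X,Y)\le nD,\ T>a\}$ has probability at least $n^{-1/2}$.

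Partition this event by the nonnegative integers $s_1=\fl{nD}-d(X,Y)$ and $s_2=\fl{T-a}$. Both are $O(n)$. For large $n$, some cell $A$ has
\[
 \Prb(A)\ge\frac1{4\sqrt n\,(1+s_1)^2(1+s_2)^2}\ge n^{-5}.
\]
For the rest of the proof, $X$ has law $\mu=P_n(\cdot\mid A)$. Let $\Psi_y^\otimes$ be the product of the backward kernels of the $k$ pieces, and put $\cE^\otimes=\E\KL(\mu_{X\mid Y}\|\Psi_Y^\otimes)$. On $A$,
\[
 \ln\frac{\Psi_Y^\otimes(X)}{P_n(X)}\ge T+\tau(nD-d(X,Y))-k\ln2\ge a+s_2+\tau s_1-k\ln2.
\]
The terms linear in $s_1,s_2$ absorb their logarithms, so
\begin{equation}
 \ln M\ge I(X;Y)=\cE^\otimes+\E\ln\frac{\Psi_Y^\otimes(X)}{P_n(X)}+\ln P_n(A)
 \ge a+\cE^\otimes-\tfrac12\ln n-Ck. \label{eq:conv}
\end{equation}

Since $k=o(\ln n)$, it remains to prove $\cE^\otimes\ge(1-o(1))\ln n$. We may suppose $\cE^\otimes\le\ln n$. Decompose
\[
 \cE^\otimes=\Bigl[\sum_jH(X_{I_j}\mid Y)-H(X\mid Y)\Bigr]+\sum_j\E\KL(\mu_{X_{I_j}\mid Y}\|\Psi_{Y_{I_j}}).
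\]
The bracket and the relative entropies are nonnegative. The bracket is at least $I(X_{I_j};X_{I_j^c}\mid Y)$ for every $j$. Superadditivity of relative entropy also gives
\[
 \sum_j\KL(\mu_{X_{I_j}}\|P_{|I_j|})\le5\ln n+k\ln2.
\]
Thus some piece $I_j$ satisfies the hypotheses of Lemma~\ref{lem:entropy}, with $U=Y$ and $\cE\le7(\ln n)/k=o(\ln n)$. Given $Y$ and $X_{I_j^c}$, the event $A$ determines the distortion on $I_j$ and leaves at most two values for $\fl{\ell_{I_j}}$. Therefore
\[
 \cE^\otimes\ge H\bigl(d(X_{I_j},Y_{I_j}),\fl{\ell_{I_j}}\mid Y\bigr)-\ln2\ge(1-\eta-o(1))\ln n
\]
for every $\eta>0$. Substitute this in \eqref{eq:conv}.
\end{proof}

\subsection{Choosing the multiplier from the path}
An encoder can meet the distortion budget by letting the multiplier depend on the source path. We first bound the cost of this choice. For a power of two $N\ge2$, let $\Sigma$ be the coarsest grid $\Sigma_j$ with spacing $h\le1/(2N)$. Define
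\[
 \Pi_N(D)=\Bigl[\E\max_{\sigma\in\Sigma}\bigl\{N\bigl(f(\sigma)-\sigma D-R(D)\bigr)+\cM_{2N}(\sigma)\bigr\}\Bigr]_+ .
\]

\begin{lemma}[Cost of adaptation]\label{lem:penalty}
We have $\int_\cD\Pi_N(D)\,dD\le C\ln N$ and $\sup_\cD\Pi_N\le N^{3/7+o(1)}$.
\end{lemma}
\begin{proof}
Let $g$ and $\cM$ be the linear interpolants of $Nf$ and $\cM_{2N}$ on $\Sigma$. Both vanish at zero. By Lemma~\ref{lem:grid}, $\Xi^2=\int_0^b(\cM')^2d\sigma$ has mean at most $CN\ln N$. For every real $t$,
\[
 \max_\sigma\{g(\sigma)+\cM(\sigma)-\sigma t\}\le\int_0^b[g'+\cM'-t]_+\,d\sigma.
\]
Concavity of $g$ gives $\int_0^b[g'-ND]_+\,d\sigma=\max_\sigma\{g(\sigma)-\sigma ND\}\le NR(D)$. Since $\E\cM'=0$, the integrand in the following bound is nonnegative:
\[
 \Pi_N(D)\le\int_0^b\bigl(\E[g'+\cM'-ND]_+-[g'-ND]_+\bigr)\,d\sigma.
\]
A centered variable $A$ satisfies $\int_{\mathbb R}(\E[A-t]_+-[-t]_+)\,dt=\E A^2/2$. Integration over $D$ therefore gives at most $\E\Xi^2/(2N)\le C\ln N$.

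For the uniform bound, use $\cM(\sigma)\le\cM(\tau)+\Xi|\sigma-\tau|^{1/2}$, $\E\cM(\tau)=0$, and \eqref{eq:growth}. With $\kappa=4+\eta$,
\[
 \Pi_N(D)\le\E\max_{u\ge0}\{\Xi\sqrt u-cNu^\kappa\}
 \le CN^{-1/(2\kappa-1)}\,\E\,\Xi^{2\kappa/(2\kappa-1)}
 \le CN^{(\kappa-1)/(2\kappa-1)}\ln N.
\]
The exponent tends to $3/7$ as $\eta\to0$.
\end{proof}

The distortion can jump between adjacent multipliers. We bridge the jump by splicing two reproductions.

\begin{lemma}[Mean mass of a distortion ball]\label{lem:ball}
For $D\in\cD$ and $N\le n<2N$, there is a complement-invariant prior $q$ with
\[
 \E[-\ln q(\mathcal B(X^n))]\le nR(D)+\Pi_N(D)+C\ln n.
\]
\end{lemma}
\begin{proof}
We repeatedly use the following consequence of Jensen's inequality. The maximum of polynomially many variables with a common bound on an exponential moment has mean $O(\ln n)$.

\emph{Two candidates.}
Given $X=X^n$, draw $Y^s$ from $W_s(\cdot\mid X)$ for each $s\in\Sigma$. Let $\sigma$ be the least $s$ with $d(X,Y^s)\le nD$. If there is none, declare a failure and put $\sigma=b$. The inequality $\Psi_x(x)\le1$ gives $\E e^{\ell_b}\le2^n$. A failure therefore has probability at most $e^{-bnD}2^n\le e^{-n}$.

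Put $Y^+=Y^\sigma$. If $\sigma=0$ or there is a failure, put $Y^-=Y^+$ and $t=n$. Otherwise put $Y^-=Y^{\sigma-h}$, and choose $t$ so that the word $Y^+_{\le t}Y^-_{>t}$ is at distance $\fl{nD}$ from $X$. Such a $t$ exists because the distance changes by at most one when $t$ increases by one. Write $I_1=[1,t]$ and $I_2=(t,n]$, and let $d_1,d_2$ be the distortions of the spliced word on these intervals. An empty interval has score zero. In all cases,
\begin{equation}
 \sigma(d_1+d_2)\ge\sigma nD-b. \label{eq:slack}
\end{equation}
Let $\Theta$ record $\sigma,t,d_1,d_2$, and whether a failure occurred. Then $H(\Theta)\le C\ln n$.

\emph{Each piece is nearly optimal.}
For $Y\in\{Y^+,Y^-\}$ and $I\in\{I_1,I_2,[1,n]\}$, define
\[
 \cE(I,Y)=\E\ln\frac{\Prb(X_I\mid Y_I,\Theta)}{\Psi_{Y_I}(X_I)}\ge0,
\]
where the kernel has length $|I|$ and multiplier $\sigma$. Write $Y=Y^{\hat\sigma}$, where $\hat\sigma\in\{\sigma,\sigma-h\}$. Since $\Prb(Y=y,\hat\sigma=s\mid X)\le W_s(y\mid X)$, comparison with the law $q_s(y)/|\Sigma|$ gives
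\[
 I(X;Y,\hat\sigma)\le\E[\ell_{\hat\sigma}(X)-\hat\sigma d(X,Y)]+\ln|\Sigma|.
\]
By \eqref{eq:mult}, replacing $\hat\sigma$ with $\sigma$ on the right costs at most $C\ln n$. Hence
\[
 \cE([1,n],Y)=I(X;Y,\Theta)-\E[\ell_\sigma(X)-\sigma d(X,Y)]\le C\ln n.
\]
Let $\Delta_*$ be the largest absolute two-piece defect over all cuts and all grid multipliers. Then $\E\Delta_*\le C\ln n$. Subadditivity of conditional entropy gives
\[
 \cE(I_1,Y)+\cE(I_2,Y)\le\cE([1,n],Y)+\ln2+\E\Delta_*\le C\ln n.
\]
In particular, $\cE(I_1,Y^+)$ and $\cE(I_2,Y^-)$ are at most $C\ln n$.

\emph{Resampling.}
Given $(X,\Theta)$, draw $\tilde Y_{I_1}$ from the conditional law of $Y^+_{I_1}$ given $(X_{I_1},\Theta)$. Independently draw $\tilde Y_{I_2}$ from the conditional law of $Y^-_{I_2}$ given $(X_{I_2},\Theta)$. The distortions remain $d_1,d_2$. Given $\Theta$, the channel is now a product. Thus
\begin{align*}
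 I(X;\tilde Y\mid\Theta)&\le I(X_{I_1};Y^+_{I_1}\mid\Theta)+I(X_{I_2};Y^-_{I_2}\mid\Theta)\\
 &\le\cE(I_1,Y^+)+\cE(I_2,Y^-)+\E[\ell_{I_1,\sigma}+\ell_{I_2,\sigma}-\sigma(d_1+d_2)]\\
 &\le\E\max_{s\in\Sigma}\{\ell_{n,s}(X)-snD\}+C\ln n,
\end{align*}
where the last step uses \eqref{eq:slack}. By \eqref{eq:mart}, we may replace $\ell_{n,s}$ with $nf(s)+\cM_n(s)$ at a cost of $C\ln n$. We have $f(s)-sD-R(D)\le0$ and $\cM_n=\E[\cM_{2N}\mid\cF_n]$. Conditional Jensen therefore bounds the last line by $nR(D)+\Pi_N(D)+C\ln n$.

On a failure, replace $\tilde Y$ with $X$. This adds at most $ne^{-n}$ to the conditional information and ensures $\tilde Y\in\mathcal B(X)$ always. If $q$ is the law of $\tilde Y$, then
\[
 \E[-\ln q(\mathcal B(X))]\le I(X;\tilde Y)\le I(X;\tilde Y\mid\Theta)+H(\Theta).
\]
By convexity, averaging $q$ with its complement does not increase the left side.
\end{proof}

\subsection{From the mean to a quantile}
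Drawing $M$ codewords independently from $q$ gives a code whose excess-distortion probability is at most \cite[Theorem~10]{kv}
\begin{equation}
 \E\exp\bigl(-Mq(\mathcal B(X^n))\bigr). \label{eq:random}
\end{equation}

\begin{proof}[Proof of the upper bound in (a), and of (b)]
Split the path into halves $X^{(1)},X^{(2)}$ of lengths $n_1=\fl{n/2}$ and $n_2=n-n_1$. Let $q^{(i)}$ be the prior of Lemma~\ref{lem:ball} at length $n_i$, with associated power of two $N_i$. Put
\[
 J_i=\ell_{n_i,\tau}(X^{(i)})-\tau n_iD,\qquad e_i=-\ln q^{(i)}(\mathcal B(X^{(i)}))-J_i.
\]
The pairs $(J_1,e_1)$ and $(J_2,e_2)$ depend on disjoint sets of flips, so they are independent. The column conditions give $\E\exp(-e_i)\le1$. Hence $\E[e_i]_+\le\E e_i+1\le\Pi_{N_i}(D)+C\ln n$.

By Lemma~\ref{lem:normal}, each $J_i$ puts mass at most $C(s+\ln n)/\sqrt n$ on any interval of length $s$. Condition on the $i$th pair and apply this bound to the other half. For every $a$,
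\begin{align*}
 \Prb(J_1+J_2+e_1+e_2>a)&\le\Prb(J_1+J_2>a)+\sum_{i=1}^2\Prb(a-2[e_i]_+<J_1+J_2\le a)\\
 &\le Q\Bigl(\frac{a-nR(D)}{\sqrt{nV(D)}}\Bigr)+\frac{C(\ln n+\Pi_{N_1}(D)+\Pi_{N_2}(D))}{\sqrt n}.
\end{align*}
The last term tends to zero uniformly by Lemma~\ref{lem:penalty}.

The ball around the path contains the product of the two shorter balls. With $q=q^{(1)}\otimes q^{(2)}$ and $M=\lceil ne^a\rceil$, the bound \eqref{eq:random} exceeds the displayed probability by at most $e^{-n}$. Solving for $a$ gives, for large $n$,
\[
 \Gamma_n(D)\le C\bigl(\ln n+\Pi_{N_1}(D)+\Pi_{N_2}(D)\bigr),\qquad D\in\cD.
\]
Lemma~\ref{lem:penalty} now gives the uniform and integrated upper bounds. It also shows that $\sum_{i\ge1}i^{-2-\eta}\Pi_{2^i}(D)$ is integrable on $\cD$ for every $\eta>0$. The sum is therefore finite almost everywhere, which gives the second claim in (b). The integrated lower bound follows from the converse.
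\end{proof}

\subsection{The exact coefficient below Gray's critical distortion}
\begin{proof}[Proof of (c)]
By \cite[Proposition~5]{k}, the backward Bernoulli$(D_c)$ channel is feasible at every length. Since $D<D_c$, we can write $X=Y'\oplus E'\oplus E$ with independent terms. Here $E$ has independent Bernoulli$(D)$ bits, and $E'$ has independent Bernoulli bits with parameter $(D_c-D)/(1-2D)\in(0,1/2)$. Let $q$ be the law of $Y'\oplus E'$.

Put $J(x)=-\ln P_n(x)-nh_{\rm b}(D)$, where $h_{\rm b}$ is binary entropy. This is the tilted information \cite[Section~3.2]{k}. It is a nonconstant affine function of the number of flips, with mean $nR(D)+O(1)$ and variance $(n-1)V(D)$. Writing $|\cdot|$ for Hamming weight, Bayes' rule gives
\[
 q(\mathcal B(x))\ge c\,e^{-J(x)}\,\Prb\bigl(|E|=\fl{nD}\mid X=x\bigr).
\]

Let $\tilde E=E'\oplus E$ and $\zeta=(|\tilde E|-nD_c)/\sqrt n$. Given $(X,Y')$, the weight $|E|$ is a sum of two independent binomial variables with fixed parameters in $(0,1)$. Their sizes are $|\tilde E|$ and $n-|\tilde E|$, and their total mean is $nD+O(|\zeta|\sqrt n)$. When $|\zeta|\le\ln n$, apply Stirling's formula to the $\sqrt n$ terms of their convolution nearest the mean of the first variable. This gives
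\[
 \Prb\bigl(|E|=\fl{nD}\mid X,Y'\bigr)\ge cn^{-1/2}e^{-C\zeta^2}.
\]
Let $z(x)$ be a median of $|\zeta|$ given $X=x$. Then
\begin{equation}
 -\ln q(\mathcal B(x))\le J(x)+\tfrac12\ln n+C_2+C_2z(x)^2\qquad\text{if }z(x)\le\ln n. \label{eq:grayball}
\end{equation}
For large $n$, Hoeffding's inequality gives $\Prb(z(X)>\ln n)\le2\Prb(|\zeta|>\ln n)\le1/n$.

We claim that, for all $u$ and all $s\ge0$,
\begin{equation}
 \Prb(J\in[u,u+1],\ |\zeta|\ge s)\le Cn^{-1/2}e^{-cs^2}+Ce^{-cn}. \label{eq:graylocal}
\end{equation}
If $|\zeta|\ge s$, the weight of $\tilde E$ on one half of the path deviates from its mean by at least $s\sqrt n/2$. For each half this has probability at most $2e^{-cs^2}$. Condition on $Y'$, on $\tilde E$ in that half, and on $\tilde E$ at all even sites. Except with probability $Ce^{-cn}$, the other half contains $cn$ odd sites whose two neighbors in $X$ agree. Each such site independently contributes zero or two flips, and both values have probability at least $D_c$. Thus $J$ has conditional probability at most $C/\sqrt n$ of lying in a unit interval. This proves \eqref{eq:graylocal}.

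Replacing $|\zeta|$ with $z(X)$ at most doubles the left side of \eqref{eq:graylocal}. Summing over the unit intervals below $a$ gives
\[
 \Prb(J+C_2z(X)^2>a,\ z(X)\le\ln n)\le\Prb(J>a)+C/\sqrt n.
\]
Finally, \eqref{eq:random} equals $\Prb(-\ln q(\mathcal B(X))+\ln\vartheta>\ln M)$, where $\vartheta$ is an independent exponential variable of mean one. Use \eqref{eq:grayball}, the Berry--Esseen theorem for the binomial law, and $\E|\ln\vartheta|<\infty$. They bound this probability by
\[
 Q\Bigl(\frac{\ln M-nR(D)-\frac12\ln n}{\sqrt{nV(D)}}\Bigr)+\frac C{\sqrt n}.
\]
Solving for $M$ proves (c).
\end{proof}

\section{What remains for the third-order term}
For $D\ge D_c$, we have determined the order of $\Gamma_n(D)$ only on average over $D$. Our upper bound does not attain the coefficient $\frac12$ there. One loss comes from the splicing argument, which spends an unspecified multiple of $\ln n$. The other is the cost $\Pi_N$ of adapting the multiplier, whose average is controlled by the factor $j+1$ in Lemma~\ref{lem:grid}. Reaching $\frac12$ by this route would require improving both estimates and their conversion to a quantile. The exponent $3/7$ comes from the fourth power in Lemma~\ref{lem:curv}, and we do not claim that it is sharp.

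Complement symmetry makes the scores of adjacent intervals independent. It also separates score from distortion in Appendix~\ref{app:smooth}. Biased chains would need substitutes for both steps.

\appendix
\section{Proof of the normal approximation}\label{app:normal}
Write $\omega=\omega(\tau)$ and $\varphi_N(t)=\E e^{it(\ell_N-F_N)}$.

\paragraph{Low frequencies.}
We first show that, for $N\ge2$ and real $t$,
\begin{equation}
 |\varphi_N(t)-e^{-N\omega^2t^2/2}|\le C\bigl(N\sqrt{\ln N}\,|t|^3+\sqrt N\,t^2\bigr). \label{eq:char}
\end{equation}
Let $\nu_j=p(1-p)\beta_j^2$, which has mean $\omega^2$. Since the increments are bounded,
\[
 \E e^{it\cM_{j+1}}-e^{-\omega^2t^2/2}\E e^{it\cM_j}=-\tfrac12t^2\,\E[e^{it\cM_j}(\nu_j-\omega^2)]+O(|t|^3).
\]
Let $\nu^{(s)}=\E[\nu_j\mid B_{j-s},\dots,B_{j-1}]$, so that $\|\nu_j-\nu^{(s)}\|\le C\alpha_s$. Let $s_*$ be the first power of two that is at least $N$. Write $\nu_j-\omega^2$ as the sum of $\nu^{(1)}-\omega^2$, the differences $\nu^{(2s)}-\nu^{(s)}$ for powers of two $s<s_*$, and $\nu_j-\nu^{(s_*)}$.

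Set $\cM_i=0$ for $i\le1$. The centered variable $\nu^{(2s)}-\nu^{(s)}$ is independent of $\cM_{j-2s}$. Its covariance with $e^{it\cM_j}$ therefore has modulus at most
\[
 C|t|\,\|\cM_j-\cM_{j-2s}\|\,\alpha_s\le C|t|\sqrt s\,\alpha_s.
\]
For $j<N$, the first and last terms similarly contribute $C|t|$ and $C|t|\sqrt{s_*}\alpha_{s_*}$. Lemma~\ref{lem:mart} gives $\sum_r2^r\alpha_{2^r}^2\le C$, so Cauchy--Schwarz bounds the total by $C|t|\sqrt{\ln N}$. Summing over $j$ proves \eqref{eq:char} with $\cM_N$ in place of $\ell_N-F_N$.

The difference $A=\ell_N-F_N-\cM_N$ is centered and has bounded norm. It changes the characteristic function by at most
\[
 |t|\,|\E[(e^{it\cM_N}-1)A]|+t^2\|A\|^2\le C\sqrt N\,t^2.
\]
This proves \eqref{eq:char}.

\paragraph{Higher frequencies.}
For large $N$ and $Nt^2\le4$, equation~\eqref{eq:char} gives $|\varphi_N(t)|\le e^{-cNt^2}$. For small $t\ne0$, let $u_r$ be the maximum of $|\varphi_N(t)|$ over $2^r\lceil t^{-2}\rceil\le N\le2^{r+1}\lceil t^{-2}\rceil$. Then $u_0\le1-c$. Cutting a block in half gives $u_{r+1}\le u_r^2+C|t|$. If $|t|$ is below a small constant, induction gives $u_r\le1-c$ for all $r$, and then $u_r\le(1-c)^{r+1}+C|t|$. Consequently
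\begin{equation}
 |\varphi_N(t)|\le(1+Nt^2)^{-c}+C|t|, \label{eq:decay}
\end{equation}
and the last term can be omitted when $Nt^2\le4$.

\paragraph{Smoothing.}
Let $m=\fl{n/k}$. The characteristic function $\varphi$ of $T_n-\E T_n$ is a product of $k$ factors $\varphi_m$ or $\varphi_{m+1}$. Esseen's inequality \cite[Section~XVI.3]{feller} bounds the Kolmogorov distance to $\mathcal N(0,n\omega^2)$ by
\[
 C\int_0^{1/k}\frac{|\varphi(t)-e^{-n\omega^2t^2/2}|}t\,dt+\frac{Ck}{\sqrt n}.
\]
For $t\le(\ln n)/\sqrt m$, the last term in \eqref{eq:decay} can be absorbed by reducing $c$. By \eqref{eq:char}, this part of the integral is at most
\[
 Ck\int_0^\infty\bigl(m\sqrt{\ln n}\,t^2+\sqrt m\,t\bigr)(1+mt^2)^{-c(k-1)}\,dt\le C\,\frac{\sqrt{\ln n}+\sqrt k}{\sqrt n}.
\]
On the remaining range, each factor has modulus at most $(\ln n)^{-c}$. Our choice of $k$ makes their product at most $n^{-2}$ for large $n$. The Gaussian term is at most $n^{-2}$ as well.

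Since $0\le\E T_n-nf\le k\ln2$, the first claim of Lemma~\ref{lem:normal} follows. Lemma~\ref{lem:cut} gives $\Prb(|\ell_n-T_n|>2\ln n)\le2/n$, which proves the second.\qed

\section{Proof of the joint entropy bound}\label{app:entropy}
We show that roughly doubling an interval adds almost $\ln2$ to the entropy of its distortion and score. The losses caused by dependence are summable over lengths, because the information across any one cut is at most $\cE+\ln2$.

\subsection{Three facts about Gaussian smoothing}
Let $G,G'$ be standard Gaussian vectors in $\mathbb R^2$, independent of each other and of everything else. Write $\hd$ for differential entropy. For a square-integrable planar vector $S$ and conditioning variables $\cC$, put
\[
 \hd_w(S\mid\cC)=\hd(S+wG\mid\cC),\qquad \iota_w(S\mid\cC)=\hd_{\sqrt2w}(S\mid\cC)-\hd_w(S\mid\cC).
\]

First, $\iota_w(S\mid\cC)=I(G';S+wG+wG',\cC)$. It increases when conditioning variables are added. Conditioning on $S$ shows that $0\le\iota_w\le\ln2$.

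Second, smoothed entropy is continuous in $L^2$ (compare \cite{pw}):
\begin{equation}
 |\hd_w(S'\mid\cC)-\hd_w(S\mid\cC)|\le2\|S'-S\|/w\qquad\text{if }\|S'-S\|\le w. \label{eq:cont}
\end{equation}
To see this, let $\psi$ be the conditional density of $S+wG$. The Hessian of $-\ln\psi$ is at most $w^{-2}\mathrm{Id}$, and the Fisher information of $\psi$ is at most $2/w^2$. Expand the right side of $\hd_w(S'\mid\cC)\le-\E\ln\psi(S'+wG)$ around $S+wG$. With $a=\|S'-S\|/w$, the increase is at most $\sqrt2a+a^2/2$. Then exchange $S$ and $S'$.

Third, let $A,B$ be planar vectors with finite second moments and finite joint differential entropy. For $0<\eta<1$,
\begin{equation}
 \hd(A+B)\ge\frac{\hd(A)+\hd(B)}2+\ln\bigl(2(1-\eta)\bigr)-\frac{I(A;B)}\eta. \label{eq:epi}
\end{equation}
We derive this from the entropic geometric Brascamp--Lieb inequality \cite{barthe,cce}. It states that $\hd(W)\le\sum_ic_i\hd(\mathsf P_iW)$ whenever orthogonal projections $\mathsf P_i$ and weights $c_i>0$ satisfy $\sum_ic_i\mathsf P_i=\mathrm{Id}$. Choose $\theta\in(0,\pi/2)$ with $\sin^2\theta=1/(2-\eta)$. Define $W=(W_1,W_2)\in\mathbb R^4$ by
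\[
 A=W_1\cos\theta+W_2\sin\theta,\qquad B=W_1\cos\theta-W_2\sin\theta.
\]
The projections giving $A,B,W_1$ satisfy the hypothesis with weights $1-\eta/2$, $1-\eta/2$, $\eta$. The map $W\mapsto(A,B)$ has Jacobian at most one. Hence
\[
 \hd(A,B)\le(1-\eta/2)\bigl(\hd(A)+\hd(B)\bigr)+\eta\bigl(\hd(A+B)-\ln(4\cos^2\theta)\bigr).
\]
Since $4\cos^2\theta\ge2(1-\eta)$, this proves \eqref{eq:epi}.

\subsection{Lengths, cuts, and regular windows}
We now work in the setting of Lemma~\ref{lem:entropy}. We may assume that $\eta\le1/10$, that $m$ is large, and that $\cE\le\ln m$. Expectations and entropies refer to the given joint law unless marked by $P$. For an interval $I$, write
\[
 S_I=(d(X_I,Y_I),\ell_I).
\]

We choose parameters in the following order: an integer $r$, an integer $N$ and a noise level $w\ge1$, a threshold $\delta>0$, and an integer $L_0$. They depend only on $p,\cT,\eta$ and are specified in Appendix~\ref{app:smooth}. Constants $c_0,C_0$ depend only on $p,\cT$. Put $\gamma=\min(\eta,1/(4N))$, take $L_0\ge2/\gamma$, and define
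\[
 a_j=\lceil\eta L_j\rceil,\qquad L_{j+1}=2L_j+a_j,\qquad s_j=\fl{\gamma L_j}.
\]
Then $s_j\le a_j\le2\eta L_j$ and $L_{j+1}+a_{j+1}\le3L_j$. Let $j_*$ be the last index with $L_{j_*}\le m^{1-\eta}$.

\paragraph{Information across a cut.}
Compare $\mu_{X\mid U}$ with the product of the backward kernels on the two sides of a cut. If $\Delta$ is the defect of that cut, then
\begin{equation}
 I(X_{\le t};X_{>t}\mid U)\le\E\KL(\mu_{X\mid U}\|\Psi_Y)+\ln2+\E\Delta\le\cE+\ln2. \label{eq:cutinfo}
\end{equation}
The second step uses $\E\Delta\le\KL(\mu\|P_m)+\ln\E_Pe^\Delta$. With intervals truncated at $m$, define
\[
 e_j(t)=I\bigl(X_{\le t};X_{(t+s_j,\,t+3L_j]}\mid U,X_{(t,t+s_j]}\bigr).
\]
This is the sum of the chain-rule terms of \eqref{eq:cutinfo} at distances in $(s_j,3L_j]$ from the cut. Each distance occurs for at most $C$ indices $j$. Thus $\sum_je_j(t)\le C(1+\cE)$ for every $t$. Lemma~\ref{lem:mart} also gives $\sum_jL_j\alpha_{s_j}^2\le C$. Therefore
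\begin{equation}
 \bar e_j:=L_j\alpha_{s_j}^2+\frac1m\sum_{t=0}^me_j(t)\qquad\text{satisfies}\qquad\sum_j\bar e_j\le C(1+\cE). \label{eq:budget}
\end{equation}

\paragraph{Regular windows.}
Fix $j<j_*$. For $0\le t\le m/2$, consider two relative entropies on the window $(t,t+3L_j]$. The first compares the laws of its internal flips under $\mu$ and $P_m$. The second is the mean relative entropy between the conditional law of the window given $(U,X_{\le t})$ and its conditional law given $X_{\le t}$ under the normalized kernel $\Psi_Y$. By the chain rule, the average of their sum over $t$ is at most $CL_j\cE/m\le Cm^{-\eta}\ln m$.

Call $t$ \emph{regular} if this sum is at most $m^{-\eta/2}$. The fraction of irregular positions is at most $Cm^{-\eta/2}\ln m$. At a regular position, Pinsker's inequality puts the two laws of the flips within total variation $m^{-\eta/4}$. Any three-piece defect inside that window then satisfies
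\begin{equation}
 \E\Delta^2\le\E_P\Delta^2+m^{-\eta/4}(8\ln m)^2+m^6\,\E_P[\Delta^2;|\Delta|>8\ln m]\le C_0. \label{eq:defect}
\end{equation}

\subsection{Smoothness at a fixed resolution}\label{app:smooth}
Fix a regular $t$. Split $I=(t,t+L_{j+1}]$ into consecutive intervals $I_1,I_0,I_2$ of lengths $L_j,a_j,L_j$. Let $I_3$ be the next $a_{j+1}$ sites, and put
\[
 \cC=(U,X_{\le t},X_{I_0},X_{I_3}).
\]
Inside $I_1$, place $N$ intervals $A_1,\dots,A_N$ of length $r$, from left to right, at offsets that do not depend on $t$. Leave at least $s_j+2$ sites between them and at both ends of $I_1$. This is possible for large $L_0$. Let $t_a$ be the right endpoint of $A_a$, and let $A=\bigcup_aA_a$. We claim that the parameters can be chosen so that
\begin{equation}
 \iota_w(S_I\mid\cC)\le5\eta+C\Bigl(L_j\alpha_{s_j}^2+\sum_{a=1}^Ne_j(t_a)\Bigr). \label{eq:smooth}
\end{equation}
Since $\iota_w\le\ln2$, it suffices to prove the bound $5\eta$ when $L_j\alpha_{s_j}^2\le1$ and $\sum_ae_j(t_a)\le\delta$. By monotonicity, we may replace $\cC$ with
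\[
 \cC'=(U,X_{[1,t+3L_j]\setminus A}).
\]

\paragraph{The score is almost additive over the small intervals.}
Let $O=X_{I\setminus A}$. Under $P$, the words $X_{A_a}$ are independent given $O$. Put
\[
 \phi_a=\E_P[\ell_I\mid O,X_{A_a}]-\E_P[\ell_I\mid O],\qquad
 \varrho=\ell_I-\E_P[\ell_I\mid O]-\sum_a\phi_a.
\]
The Lipschitz property gives $|\phi_a|\le\tau r$ and $|\varrho|\le2\tau rN$. Also, $\varrho$ is the residual of the orthogonal projection of $\ell_I$ in $L^2(P)$ onto functions of the form $\sum_a\psi_a(O,X_{A_a})$.

One function of that form is
\[
 |I|f(\tau)+\sum_{i=t+1}^{t+|I|-1}(B_i-p)\,\beta_i^{(\min(s_j,\,i-t-1))},
\]
because each summand involves at most one of the intervals $A_a$. Lemma~\ref{lem:mart} and orthogonality give $\E_P\varrho^2\le C_0(1+L_j\alpha_{s_j}^2)\le C_0$. The variable $\varrho$ is bounded and invariant under complementation. Regularity of $t$ therefore gives $\E\varrho^2\le C_0$ for large $m$. This constant does not depend on $r$ or $N$.

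\paragraph{Score and distortion vary in different directions.}
Cut $I$ at the ends of all the $A_a$. By Lemma~\ref{lem:cut},
\[
 \ell_I=\sum_a\ell_{A_a}+(\text{a function of }O)+\bar\Delta,\qquad \E_P\bar\Delta^2\le C_0N.
\]
The conditional law of $X_{A_a}$ given $O$ is at least $2p^2P_r$. By complement symmetry, $\ell_r$ is uncorrelated under $P_r$ with every affine function of the bits. For large $r$ and any affine functions $\lambda_a$ of $X_{A_a}$, equation~\eqref{eq:omega} thus gives
\[
 \sum_a\Var_P(\ell_{A_a}-\lambda_a\mid O)\ge2p^2N\Var_P\ell_r\ge c_1rN,
\]
where $c_1>0$ depends only on $p,\cT$.

Call $O$ \emph{good} if $\E_P[\bar\Delta^2\mid O]\le c_1rN/4$. Fix $r$ so large that $O$ is good with $P$-probability at least $1-\eta$. By Markov's inequality, this choice does not depend on $N$. Goodness is invariant under complementation, so it has probability at least $1-2\eta$ under $\mu$.

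The projection above is a contraction for each fixed $O$, and it fixes $\sum_a\ell_{A_a}$. For good $O$, the triangle inequality gives
\[
 \sum_a\Var_P(\phi_a-\lambda_a\mid O)\ge c_1rN/4
\]
for all affine $\lambda_a$. For any fixed reproduction, the distortion $d_a$ on $A_a$ is affine, and its conditional variance is at least a positive constant $c_2^2$ depending on $p,r$. Hence, for all real $u_1,u_2$,
\[
 \Bigl(\frac1N\sum_a\Var_P(u_1d_a+u_2\phi_a\mid O)\Bigr)^{1/2}
 \ge\max\bigl\{\tfrac12\sqrt{c_1r}\,|u_2|,\ c_2|u_1|-\tau r|u_2|\bigr\}.
\]
So for good $O$, the conditional covariance matrix of $\sum_a(d_a,\phi_a)$ under $P$ is at least $c_3N\,\mathrm{Id}$, with $c_3>0$ independent of $N$.

\paragraph{The small intervals are almost independent given $\cC'$.}
Let $\pi_a$ be the conditional law of $X_{A_a}$ given $X_{[1,t+3L_j]\setminus A}$ under the normalized kernel $\Psi_Y$. Changing one bit changes $\Psi_Y$ by a bounded factor. Thus $\pi_a$ gives every word probability at least $c_0^r$. For good $O$, the covariance of $\sum_a(d_a,\phi_a)$ under $\bigotimes_a\pi_a$ is therefore at least $c_4N\,\mathrm{Id}$, where $c_4=c_0^rc_3$.

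By the chain rule,
\[
 I(X_{A_1},\dots,X_{A_a};X_{A_{a+1}}\mid\cC')\le e_j(t_a).
\]
The conditional law of $X_A$ given $\cC'$ thus has mean relative entropy at most $\delta$ from the product of its marginals. By regularity, the $a$th marginal has mean relative entropy at most $m^{-\eta/2}$ from $\pi_a$. Pinsker's inequality lets us couple $X_A$ with a word $X'_A$, of conditional law $\bigotimes_a\pi_a$, so that
\[
 \Prb(X_A\ne X_A')\le\sqrt\delta+Nm^{-\eta/4}.
\]
Let $S'$ be $\sum_a(d_a,\phi_a)$ evaluated at $X'_A$. For $\delta$ small in terms of $r,N$, and for large $m$, we conclude that
\begin{equation}
 \|S_I-S'-s(\cC')\|\le C_0 \label{eq:couple}
\end{equation}
for some function $s$ of $\cC'$.

\paragraph{Gaussian comparison.}
Set $w^2=\eta c_4N$. Given $\cC'$, the vector $S'$ is a sum of $N$ independent vectors bounded by $C_0r$. It can be coupled with a Gaussian vector of the same mean and covariance, with $L^2$ error $o(\sqrt N)$ uniformly over all such sums. Indeed, along any sequence we may pass to a subsequence on which the normalized covariances converge. The central limit theorem and convergence of second moments then give convergence in the quadratic Wasserstein distance.

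A Gaussian vector with covariance at least $(w^2/\eta)\mathrm{Id}$ has $\iota_w\le\ln(1+\eta)\le\eta$. For large $N$, equation~\eqref{eq:cont} therefore bounds the conditional value of $\iota_w(S')$ by $2\eta$ whenever $O$ is good. The other values of $O$ contribute at most $2\eta\ln2$. By \eqref{eq:couple} and \eqref{eq:cont}, replacing $S'$ with $S_I$ costs at most $C_0/w$. Fix $N$ so large that this is at most $\eta$, and that $w\ge1$ and $2\|\Delta\|/w\le\eta$ for the defects in \eqref{eq:defect}. Then fix $\delta$ and $L_0$ as required above. This proves \eqref{eq:smooth}.

\subsection{Growth of the entropy}
Define
\[
 H_j(t)=\hd_w\bigl(S_{(t,t+L_j]}\mid U,X_{\le t},X_{(t+L_j,\,t+L_j+a_j]}\bigr)-\hd(wG).
\]
This is a conditional mutual information between a vector bounded by $Cm$ and its noisy version, so $0\le H_j(t)\le C\ln m$. Let $\bar H_j$ be its average over $0\le t\le m/2$.

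For regular $t$, use the intervals and the conditioning $\cC$ of Appendix~\ref{app:smooth}. Apply \eqref{eq:defect} with \eqref{eq:cont}, and then apply \eqref{eq:epi} to $S_{I_1}+wG$ and $S_{I_2}+wG'$. This gives
\begin{align*}
 H_{j+1}(t)+\hd(wG)&\ge\hd_{\sqrt2w}(S_I\mid\cC)-\iota_w(S_I\mid\cC)\\
 &\ge\hd_{\sqrt2w}(S_{I_1}+S_{I_2}\mid\cC)-\eta-\iota_w(S_I\mid\cC)\\
 &\ge\tfrac12\hd_w(S_{I_1}\mid\cC)+\tfrac12\hd_w(S_{I_2}\mid\cC)+\ln2-3\eta\\
 &\qquad-\eta^{-1}I(X_{I_1};X_{I_2}\mid\cC)-\iota_w(S_I\mid\cC).
\end{align*}
Since $a_j\ge s_j$, the mutual information is at most $e_j(t+L_j)$.

For the first half, $\cC$ adds only $X_{I_3}$ to the conditioning in $H_j(t)$. For the second half, first add $X_{I_1}$ to $\cC$, which can only lower the entropy. The conditioning then exceeds that in $H_j(t+L_j+a_j)$ by the part of $I_3$ beyond its first $a_j$ sites. Bounding each of these differences by a conditional mutual information gives
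\begin{align*}
 \hd_w(S_{I_1}\mid\cC)-\hd(wG)&\ge H_j(t)-e_j(t+L_j),\\
 \hd_w(S_{I_2}\mid\cC)-\hd(wG)&\ge H_j(t+L_j+a_j)-e_j(t+L_{j+1}).
\end{align*}

Now use \eqref{eq:smooth} and average over $t$. The irregular positions and the shift by $L_j+a_j$ change the averages by $O(m^{-\eta/2}\ln^2m)$, which is at most $\eta$ for large $m$. Hence
\[
 \bar H_{j+1}\ge\bar H_j+\ln2-9\eta-C\bar e_j.
\]
We have $j_*\ge(1-\eta)\ln m/\ln(2+2\eta)-C$. By \eqref{eq:budget}, some $t$ satisfies
\begin{equation}
 H_{j_*}(t)\ge(1-C_0\eta)\ln m-C(1+\cE). \label{eq:top}
\end{equation}

It remains to pass from $I=(t,t+L_{j_*}]$ to the whole block. By \eqref{eq:cutinfo}, conditioning on the rest of the future lowers $H_{j_*}(t)$ by at most $\cE+\ln2$. Given its componentwise integer part $\fl{S_I}$, the vector $S_I$ lies in a unit square. It then carries at most one nat through noise of level $w\ge1$. Therefore
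\[
 H(\fl{S_I}\mid U,X_{I^c})\ge H_{j_*}(t)-\cE-2.
\]
Let $\Delta$ be the defect obtained by cutting $[1,m]$ at the ends of $I$. The variables $U$, $X_{I^c}$, $\fl{S_{[1,m]}}$, and $\fl\Delta$ leave at most three values for $\fl{S_I}$. Since $\E_Pe^{|\Delta|}\le5$, we have $\E|\Delta|\le\cE+\ln5$, and so $H(\fl\Delta)\le\cE+C_0$. It follows that
\[
 H(\fl{S_{[1,m]}}\mid U)\ge H_{j_*}(t)-2\cE-C_0.
\]
Combining this with \eqref{eq:top} and renaming $\eta$ proves Lemma~\ref{lem:entropy}.\qed

\end{document}
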